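\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tm}{\widetilde m}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\pf}{\smallskip\noindent{\it Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Matchings and spectra of random graphs at the Karp--Sipser point:\\ a Dyson singularity with exponent 12}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine rigorously the low temperature behaviour of matchings on Erd\H{o}s--R\'enyi graphs at the critical mean degree $c=e$, with the large size limit taken first. The energy exceeds its ground state value by $(\kappa+o(1))T^{12}$, with $\kappa$ explicit, and the entropy of matchings of a given size has an endpoint singularity with exponent $11/12$. The fraction of eigenvalues of the adjacency matrix with $0<|\lambda|\le\eta$ is $(\kappa+o(1))/\log^{12}(1/\eta)$. No other mean degree has such a singularity. We also compute the scaling function in the window $|c-e|\asymp T^6$, and show that the density of extended states at zero diverges as $c$ decreases to $e$. The exponents and the scaling function are the same for every degree distribution with leaves and a finite fourth moment whose Karp--Sipser function has a unique, quartic maximum.
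\end{abstract}

\section{Introduction}

We study matchings on sparse random graphs at the point where the leaf removal algorithm of Karp and Sipser \cite{KS} begins to leave a macroscopic core. For Erd\H{o}s--R\'enyi (ER) graphs this happens at mean degree $c=e$.

Zdeborov\'a and M\'ezard \cite{ZM} computed the entropy of matchings of a given size by the cavity method. At low temperature their cavity fields gather in three peaks, at $0$ and $\pm1$. The stability parameter of this solution is smaller than one for $c\ne e$ and equal to one at $c=e$. Their finite temperature equations are now known to be exact \cite{BLS2}. The size of the critical core \cite{BC} and the fluctuations of the maximum matching \cite{GKSS} are also understood. How the system approaches its ground state at $c=e$ has remained open. The only estimate we know is the general bound $O(T)$ on the excess energy \cite[Lemma 12]{BLS2}.

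The same point appears in the spectrum of the adjacency matrix. Confirming a prediction of Bauer and Golinelli \cite{BG}, Coste and Salez \cite{CS} proved that the limiting spectral measure $\mu$ satisfies $\mu(0<|\lambda|\le\eta)=o(\eta)$ when $c<e$, and that this fails when $c>e$. In their terminology, there are extended states at zero for $c>e$. Their theorem does not cover $c=e$.

Our main result answers both questions. At $c=e$ the density $\eps$ of unmatched vertices at temperature $T=1/\beta$, and the spectral measure, satisfy
\begin{equation}
\eps-\eps_0\sim\kappa\,T^{12},\qquad
\mu(0<|\lambda|\le\eta)\sim\frac{\kappa}{\log^{12}(1/\eta)},\qquad
\kappa=\frac{\zeta(3)^4\,\mathrm B(\frac14,\frac1{12})^{12}}{6144\,e},
\label{main}
\end{equation}
as $T\to0$ and $\eta\to0$. Here $\eps_0$ is the ground state energy and $\mathrm B$ is the Beta function. So the density of states near zero, far from vanishing at the threshold, is more singular there than any integrable power. This is a singularity of the kind found by Dyson in disordered chains, where the exponent is $2$ \cite{Dyson,KV}. We obtain (\ref{main}) from a scaling limit that covers the whole critical window and a general class of degree distributions.

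The mechanism is that a weight of order $T^3$ spreads between the peaks of the field distribution. We derive an exact conservation law which expresses the energy through the distribution of fields near any chosen level. At a critical point its quadratic terms cancel to leading order, and what remains is a first order differential equation.

The local structure of the recursion resembles that of the resistance of the critical series--parallel graph \cite{HJ}. A cube root scale was conjectured for that model in \cite{Hip} and established, with a constant involving $\zeta(3)$, in \cite{CDS,Morfe}. We do not use those results. Our way of passing to the limit at points of contact with a smooth function is borrowed from the theory of viscosity solutions \cite{BS,Evans}.

Section \ref{not} fixes the notation and states the known results that we use. Section \ref{cav} contains the general theorem and its proof. Section \ref{ER} applies it to ER graphs, and section \ref{concl} lists what remains open.

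\section{Background and notations}\label{not}

\subsection{The cavity equations}

We consider random graphs on $N\to\infty$ vertices with limiting degree distribution $\cQ$. They are ER graphs, or uniform graphs with prescribed degrees of bounded second moment. A matching has Boltzmann weight $t^{\#\{\text{unmatched vertices}\}}$, where $t=e^{-\beta}$. Put
\[
F(s)=\sum_k\cQ(k)s^k,\qquad c=F'(1),\qquad f(a)=F'(1-a)/c .
\]
Let $K_0$ have law $\cQ$, and let $K$ have generating function $F'/c$. In terms of $Y=e^{\beta h}$, where $h$ is the cavity field, the equations of \cite{ZM} for the fields and the energy density are
\begin{equation}
Y\overset{d}{=}\frac1{t+\sum_{i\le K}Y_i},\qquad
\eps(\beta)=\E\,\frac t{t+\sum_{i\le K_0}Y_i}.
\label{rde}
\end{equation}
The $Y_i$ are independent copies of $Y$, independent of $K$ and $K_0$. We also define
\[
M(a,b)=F(1-a)+F(1-b)+c\,ab-1 ,
\]
and call $a\mapsto M(a,f(a))$ the Karp--Sipser function.

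\subsection{Known rigorous results}

\stmt{Theorem 1 (Bordenave, Lelarge and Salez \cite{BL,BLS1,BLS2})}
\begin{itemize}
\item[(a)] The equation for $Y$ has a unique nonnegative solution in law. The Boltzmann average of the fraction of unmatched vertices converges to $\eps(\beta)$.
\item[(b)] The empirical spectral measure of the adjacency matrix converges to a law $\mu$, and
\begin{equation}
\eps(\beta)=\int\frac{t^2}{t^2+\lambda^2}\,\mu(\mathrm d\lambda).\label{spec}
\end{equation}
For ER graphs one can take $Y=\int t/(t^2+\lambda^2)\,\mu_o(\mathrm d\lambda)$, where $\mu_o$ is the spectral measure at the root of the Poisson Galton--Watson tree, and $\E\mu_o=\mu$.
\item[(c)] The fraction of vertices missed by a maximum matching converges to
\[
\eps_0=\lim_{\beta\to\infty}\eps(\beta)=\mu(\{0\})=\max_{0\le a\le1}M(a,f(a)).
\]
\end{itemize}

The entropy is determined by $\eps(\beta)$ as follows. The numbers $\mathcal N_k$ of matchings with $k$ edges are the coefficients of a polynomial with real roots \cite{HL}. They are therefore log-concave, and the most likely size of a matching is within one of the mean size \cite{Darroch}. Since $\eps(\beta)$ is strictly decreasing, $\frac12\log(\mathcal N_{k-1}/\mathcal N_k)\to\beta$ when $1-2k/N\to\eps(\beta)$. Summing over $k$ shows that $N^{-1}\log\mathcal N_k$ converges in probability when $1-2k/N\to\eps\in(\eps_0,1)$, to a limit $s(\eps)$ with
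\begin{equation}
s'(\eps(\beta))=\beta.\label{legendre}
\end{equation}
We write $s_0$ for the limit of $s(\eps)$ as $\eps\downarrow\eps_0$.

\subsection{Critical ensembles}

The decreasing function $f$ has a unique fixed point $a_*$. Set $M_*=M(a_*,a_*)$ and
\[
\theta=-f'(a_*)-1,\qquad f_2=f''(a_*),\qquad
g=\frac{f_2^2}8+\frac{f'''(a_*)}{12},\qquad D=\frac{2\zeta(3)}3f_2 .
\]
Then $1+\theta$ is the zero temperature stability parameter of \cite{ZM} for the solution without a core. We call a distribution $\cQ_*$ \emph{critical} if
\begin{itemize}
\item[(C1)] $\cQ_*(1)>0$ and $\cQ_*$ has a finite fourth moment;
\item[(C2)] $a_*$ is the only maximizer of the Karp--Sipser function;
\item[(C3)] $\theta=0$ and $g>0$.
\end{itemize}
Condition (C3) says that the maximum is quartic (see Lemma 1). It implies $0<a_*<1$ and, since $f'''\le0$, also $f_2>0$. We check in section \ref{ER} that the Poisson law of mean $e$ is critical.

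\section{Cavity method at a critical point: general formalism}\label{cav}

\subsection{The scaling limit}\label{setup}

Fix a critical $\cQ_*$ and $\vartheta\in\mathbb R$. With $g$ and $D$ evaluated at $\cQ_*$, and $\vartheta_+=\max(\vartheta,0)$, define
\[
U(V)=gV^4-\vartheta V^2+\frac{\vartheta_+^2}{4g}\ \ge 0,\qquad
\tau(\Delta)=\int_0^\infty\Big(\frac D{\Delta+U(V)}\Big)^{1/3}\dd V .
\]
The function $\tau$ decreases strictly to $0$. If $\tau(0)>1$, let $\Delta(\vartheta)$ be the solution of $\tau(\Delta)=1$. Otherwise let $\Delta(\vartheta)=0$.

\stmt{Theorem 2} Let $\cQ_*$ be critical, with mean $c$. Let $\cQ_j\to\cQ_*$ with bounded fourth moments, let $\beta_j\to\infty$, and suppose that $\theta(\cQ_j)\beta_j^6\to\vartheta$. Then, for the ensemble $\cQ_j$ at $\beta=\beta_j$,
\begin{equation}
\beta^{12}\big(\eps(\beta)-\eps_0\big)\to c\,\Delta(\vartheta),\qquad
\beta^{12}\mu\big(0<|\lambda|\le e^{-\beta}\big)\to c\,\Delta(\vartheta).
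\label{thm2}
\end{equation}
For $-1<y<y'<1$, the cavity field satisfies $\beta^3\,\PP(y<h\le y')\to V(y')-V(y)$. Here $V$ is the unique odd $C^1$ solution on $(-1,1)$ of
\begin{equation}
D\,V'^3=\Delta+U(V)\label{ode}
\end{equation}
with $\Delta=\Delta(\vartheta)$ and $V(y)\to\infty$ as $y\to1$. In particular,
\[
\Delta(0)=D^4g^{-3}\big[\tfrac14\mathrm B(\tfrac14,\tfrac1{12})\big]^{12}.
\]

The rest of this section is the proof. For use in section \ref{birth} we allow a slightly more general setting. There is a scale $L=L_j\to\infty$ with $\theta L^6\to\vartheta$, and either $L=\beta$ or $\beta/L\to\infty$. We set $\Lambda=1$ in the first case, which is Theorem 2, and $\Lambda=\infty$ in the second.

We drop the index $j$, which is always taken large. The constants in $O(\cdot)$ and $\lesssim$ do not depend on $j$ or on the points considered. Before a limit is taken, $c,a_*,f_2,g$ refer to $\cQ_j$. They converge to their values at $\cQ_*$.

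Let $m$ be the law of $\log Y=\beta h$, and $\tm$ the law of $-\log Y$. By (\ref{rde}),
\begin{equation}
\begin{aligned}
\log\Big(t+\sum_{i\le K}e^{z_i}\Big)&\ \text{ has law $\tm$ if the $z_i$ are i.i.d.\ with law $m$},\\
-\log\Big(t+\sum_{i\le K}e^{-z_i}\Big)&\ \text{ has law $m$ if the $z_i$ are i.i.d.\ with law $\tm$}.
\end{aligned}\label{two}
\end{equation}
Define the right-continuous functions
\[
a(x)=m\big((x,\infty)\big),\quad b(x)=\tm\big((-\infty,x]\big),\quad
v=\frac{b-a}2,\quad \sigma=\frac{a+b}2-a_* .
\]
Thus $2\,\mathrm dv=m+\tm$ and $2\,\mathrm d\sigma=\tm-m=:\nu$. Call $x$ \emph{generic} if it is not an atom of $m+\tm$. At generic points $b(x)=a(-x)$ and $v(-x)=-v(x)$. We also put
\[
P_+=f(a)-b,\qquad P_-=f(b)-a,\qquad P=|P_+|+|P_-|,\qquad w=|v|+|\theta|^{1/2}.
\]
In the first lemma $a$ and $b$ are arbitrary numbers, and $v,\sigma,P_\pm,P,w$ are given by the same formulas.

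\stmt{Lemma 1} There is $\eta_0>0$ such that, if $|a-a_*|+|b-a_*|\le\eta_0$, then
\begin{gather}
\sigma=\tfrac14f_2v^2+O(w^4+P),\qquad P_--P_+=O(w^3+wP),\label{nf1}\\
\big(M(a,b)-M_*\big)/c=\theta v^2-gv^4+O(w^5+P^2).\label{nf2}
\end{gather}
Moreover,
\begin{equation}
(\eps_0-M_*)/c=\theta_+^2/(4g)+O(|\theta|^{5/2}).\label{gs}
\end{equation}

\pf Each derivative of $f$ is bounded near $a_*$, uniformly in $j$. Taylor's formula gives
\[
P_++P_-=-(4+2\theta)\sigma+f_2v^2+O(\sigma^2+v^4),
\]
which implies the first estimate when $\eta_0$ is small. The second follows from
\[
P_--P_+=\int_a^b(1+f')=O\big(|v|(|\theta|+|\sigma|+v^2)\big).
\]
Taylor's formula also gives
\[
(M-M_*)/c=\theta v^2-gv^4+2\big(\sigma-\tfrac14f_2v^2\big)^2+O\big(w^2\sigma^2+|\sigma|^3+|v|^5\big),
\]
and (\ref{nf2}) follows.

By (C2) and uniform convergence, the maximizers in Theorem 1(c) tend to $a_*$. On the curve $b=f(a)$ we have $P_+=0$, so $P=O(w^3)$, and $v$ ranges over a neighbourhood of $0$. Maximizing (\ref{nf2}) gives (\ref{gs}).\qed

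\subsection{Sums and maxima}

If the sums in (\ref{two}) were maxima, $P_\pm$ would vanish on $(-\beta,\beta)$. In general,
\begin{equation}
\begin{aligned}
P_+(x)&=\PP\Big(\max_iz_i\le x<\log\big(t+\textstyle\sum_ie^{z_i}\big)\Big), && z_i\sim m,\\
P_-(x)&=\PP\Big(-\log\big(t+\textstyle\sum_ie^{-z_i}\big)\le x<\min_iz_i\Big), && z_i\sim\tm,
\end{aligned}\label{Ppm}
\end{equation}
where $i\le K$, $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. So $P_\pm\ge0$, and $P_-(x)=P_+(-x)$ at generic points.

The main contribution comes from pairs of points. Write $\vee,\wedge$ for maximum and minimum. Given $x_0<x_1$, let $\chi(z)=(z\vee x_0)\wedge x_1$. With $\ell=\log(1+e^{-|z-z'|})$, put
\begin{equation}
k_+(z,z')=\chi\big((z\vee z')+\ell\big)-\chi(z\vee z'),\qquad
k_-(z,z')=\chi(z\wedge z')-\chi\big((z\wedge z')-\ell\big).
\label{kpm}
\end{equation}

\stmt{Lemma 2} (a) For every $y$,
\[
\int_y^{y+1}P_+\lesssim(1\wedge te^{-y})+\Big(\int_{z\le y+1}e^{z-y}m(\mathrm dz)\Big)^2 .
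\]
(b) If $x_-<x_0<x_1$ and $I=(x_-,x_1]$, then
\[
\int_{x_0}^{x_1}P_+=\tfrac12f''\big(a(x_-)\big)\iint_{I^2}k_+\dd m\dd m+O\big(m(I)^3+(t+e^{x_-})e^{-x_0}\big).
\]
The mirror images of these statements hold for $P_-$, $\tm$ and $k_-$.

\pf Put $S=t+\sum_ie^{z_i}$.

(a) The integral is the expected length of $[y,y+1]\cap[\max z_i,\log S)$. This length vanishes unless all $z_i\le y+1$. For $u_i\in[0,1]$ we have $\sum u_i-1\le\sum_{i<i'}u_iu_{i'}$, as one checks at the vertices of the cube. Apply this to $u_i=e^{z_i-y'}$, where $y'=y\vee\max z_i$. It gives
\[
\log S-y'\le Se^{-y'}-1\le te^{-y}+\sum_{i<i'}e^{z_i+z_{i'}-2y}.
\]
Now take expectations on the event that all $z_i\le y+1$.

(b) The integral equals $\E[\chi(\log S)-\chi(\max z_i)]$, and the integrand vanishes if some $z_i>x_1$. Deleting $t$ and the points $z_i\le x_-$ changes it by at most $(t+Ke^{x_-})e^{-x_0}$. Let $n$ be the number of points in $I$. The remaining integrand is zero for $n\le1$, and $n=2$ gives the main term. For $n\ge3$ it is at most $\log n\le2\binom n3$, which has expectation $O(m(I)^3)$.\qed

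We measure the mass near a level $x$ by
\[
r(x)=\int e^{-|z-x|/3}(m+\tm)(\mathrm dz).
\]
Clearly $r\le2$, $\int r=12$ and $r(y)\le e^{|x-y|/3}r(x)$. The event $K=0$ gives $m$ an atom at $\beta$ and $\tm$ an atom at $-\beta$, each of mass $\cQ(1)/c$. Hence, for $|x|\le\beta$ and every $y$,
\begin{equation}
te^{|x|}\lesssim r(x)^3,\qquad \int_y^{y+1}P\lesssim e^{2|x-y|/3}r(x)^2 .
\label{Pr}
\end{equation}
The second bound uses Lemma 2(a) and $1\wedge u\le u^{2/3}$.

Call $x\in[-\beta,\beta]$ \emph{good} if it is generic and $P(x)\le C_0r(x)^2$. By (\ref{Pr}) we can fix $C_0$ so that good points fill at least half of every unit interval in $[-\beta,\beta]$.

\subsection{A conservation law}

We now express the energy through the law of the fields near an arbitrary level $x$. Let $\omega(s)=1/(1+e^s)$. For signed measures $\alpha,\alpha'$ put
\[
\langle\alpha,\alpha'\rangle_x=\iint_{z<x<y}\omega(y-z)\,\alpha(\mathrm dz)\,\alpha'(\mathrm dy).
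\]
We also need a cubic functional. Let
\[
A(u)=\int_{y>x}\exp(-ue^{y-x})\,m(\mathrm dy),\qquad
B(u)=\int_{z<x}\big(1-\exp(-ue^{z-x})\big)\,m(\mathrm dz),
\]
and set $J_x(m)=\int_0^\infty(\frac12A^2-AB)B'\dd u$. Write $p_i=e^{z_i-x}<1$ for points below $x$, and $q_i=e^{y_i-x}>1$ for points above $x$. Integrating over $u$ gives
\begin{equation}
J_x(m)=\frac12\int\frac{p_1}{p_1+q_1+q_2}\dd m^{\otimes3}
-\int\frac{p_1p_2}{(q_1+p_1)(q_1+p_1+p_2)}\dd m^{\otimes3}.
\label{J}
\end{equation}
Both kernels are at most $e^{-d/2}$, where $d$ is the sum of the distances from the three points to $x$. In particular $|J_x(m)|\lesssim r(x)^3$.

\stmt{Lemma 3} At every generic $x\in[-\beta,\beta]$, with $a,b,r$ evaluated at $x$,
\begin{multline}
\frac{\eps-M(a,b)}c=-f'(a)\langle m,m\rangle_x-f'(b)\langle\tm,\tm\rangle_x-\langle m,\tm\rangle_x-\langle\tm,m\rangle_x\\
+f''(a)J_x(m)+f''(b)J_{-x}(m)+O(r^4).
\label{cons0}
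\end{multline}
In particular, $\eps=M(a,b)+O(r^2)$.

\pf Let $S=t+\sum_{i\le K_0}Y_i$. Size-biasing the degree and using (\ref{two}), we get for bounded $\psi$
\[
\E\sum_{i\le K_0}\psi(\log Y_i)\frac{Y_i}S=c\iint\psi(y)\,\omega(z-y)\,m(\mathrm dy)\,\tm(\mathrm dz).
\]
For $\psi=1$ the left side is $1-\eps$. For $\psi=1_{y>x}$ it is $1-F(1-a)-H(x)$, where
\[
H(x)=\E\Big[\frac{t+\sum_iY_i1_{Y_i<e^x}}S\,;\ \max_iY_i>e^x\Big].
\]
In the integral for $1-\eps$, insert $1=1_{y>x}+1_{z<x}-1_{z<x<y}+1_{y<x<z}$. Use the symmetry $(y,z)\mapsto(-z,-y)$ for the second term, and $\omega(-s)=1-\omega(s)$ for the third. The result is the exact identity
\begin{equation}
\eps=M(a,b)+H(x)+H(-x)-c\langle m,\tm\rangle_x-c\langle\tm,m\rangle_x .
\label{exact}
\end{equation}

It remains to expand $H(x)$. Deleting $t$ from the numerator and from $S$ changes it by at most $ct\int_{y>x}e^{-y}m(\mathrm dy)$, which is $O(r^4)$ by (\ref{Pr}). Writing the inverse of the remaining denominator as a Laplace integral, we find
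\[
H(x)=c\int_0^\infty B'\,\big[f(a+B-A)-f(a+B)\big]\dd u+O(r^4).
\]
As $f'''$ is bounded on $[0,1]$, the bracket equals
\[
-f'(a)A+f''(a)\big(\tfrac12A^2-AB\big)+O(A^3+AB^2).
\]
We have $\int AB'\dd u=\langle m,m\rangle_x$. The inequality $p_1/(p_1+q_1+q_2+q_3)\le p_1(q_1q_2q_3)^{-1/3}$ gives $\int A^3B'\dd u\le r^4$. Since $B\le ur$ and $B'\le r$, also $\int AB^2B'\dd u\le r^3\int u^2A\dd u\le2r^4$. The same expansion holds at $-x$, where $\langle m,m\rangle_{-x}=\langle\tm,\tm\rangle_x$.\qed

Lemmas 2 and 3 use only (C1), not criticality.

\stmt{Lemma 4} For each $\eta>0$ there is $d_0$ such that, for large $j$, we have $|a(x)-a_*|+|b(x)-a_*|\le\eta$ whenever $|x|\le\beta-d_0$.

\pf Since $\int r=12$, the interval $[\beta-d_0,\beta]$ contains a good point $x$ with $r\lesssim1/d_0$. There $b=f(a)+O(d_0^{-2})$. By Lemma 3 and $\eps\ge\eps_0$, also $M(a,f(a))\ge\eps_0-O(d_0^{-2})$. By (C2) and uniform convergence, $a(x)$ and $b(x)=a(-x)$ are close to $a_*$ once $d_0$ and $j$ are large. Both $a$ and $b$ are monotone, so the same holds on $[-x,x]$.\qed

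Put $\mathcal E=(\eps-M_*)/c\ge0$. The next lemma is the cancellation of the quadratic terms.

\stmt{Lemma 5} At every good point with $|a-a_*|+|b-a_*|\le\eta_0$,
\begin{equation}
\mathcal E-\theta v^2+gv^4=f_2\big(J_x(m)+J_{-x}(m)\big)+O(w^5+w^2r^2+r^4).
\label{cons}
\end{equation}

\pf Write $-f'(a)=1+\alpha_1$ and $-f'(b)=1+\alpha_2$. By (\ref{nf1}) and $P\lesssim r^2$,
\[
\alpha_1,\alpha_2=O(w+r^2),\qquad \alpha_1+\alpha_2=O(w^2+r^2).
\]
The four quadratic terms in (\ref{cons0}) add up to
\begin{equation}
\langle\nu,\nu\rangle_x+(\alpha_1+\alpha_2)\langle m,m\rangle_x+\alpha_2\big(\langle\nu,\tm\rangle_x+\langle m,\nu\rangle_x\big).
\label{quad}
\end{equation}
Let $\|\alpha\|_x=\int e^{-|s-x|}|\alpha(I_s)|\dd s$, where $I_s$ is the interval between $x$ and $s$. We have $\omega(y-z)=\int_{s<z}\int_{s'>y}\omega''(s'-s)$, and $0\le\omega''(d)\le e^{-d}$ for $d\ge0$. Therefore
\[
|\langle\alpha,\alpha'\rangle_x|\le\|\alpha\|_x\|\alpha'\|_x .
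\]
Clearly $\|m\|_x,\|\tm\|_x\le r$. The measure $\nu$ is the differential of $a+b=a+f(a)-P_+$. So for generic $s$,
\[
|\nu(I_s)|\lesssim|\alpha_1|\,|a(s)-a(x)|+|a(s)-a(x)|^2+P_+(s)+P_+(x).
\]
Using $|a(s)-a(x)|\le e^{|s-x|/3}r$ and (\ref{Pr}), we obtain
\begin{equation}
\|\nu\|_x\lesssim wr+r^2.\label{nu}
\end{equation}
Hence (\ref{quad}) is $O(w^2r^2+r^4)$. Replacing $f''(a)$ and $f''(b)$ by $f_2$ costs $O((w+r^2)r^3)$, which satisfies the same bound. Now apply (\ref{nf2}).\qed

\subsection{Bounds on the distribution of the fields}

The conservation law suggests that the density of $m$ is of order $v^{4/3}$. We prove the upper bound directly, by comparing $P_+$ with $P_-$. It holds up to the edge of the support, and this will provide the boundary condition. Put
\[
W(x)=v\big(|x|\vee\tfrac L2\big)+L^{-3}.
\]

\stmt{Lemma 6} For every $x\ge-1$ we have $v(x+\frac1{10})-v(x)\lesssim W(x)^{4/3}$.

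\pf Write $W=W(x)$. We may assume that $W$ is smaller than any fixed constant, since otherwise the claim is trivial. Note that $|\theta|^{1/2}\lesssim W$, and that terms exponentially small in $L$ are $O(W^3)$.

The interval $(-L/2,\,x\vee L/2]$ has $(m+\tm)$-mass at most $4W$. At a good point of $[-2,-1]$ we thus have $r\lesssim W$, and Lemmas 4 and 1 give $\sigma=O(W^2)$ there. It follows that $a,b=a_*+O(W)$ on $[-L/3,x]$. Put $I=(-L/3,x]$. By (\ref{nf1}) and Lemma 2(a),
\begin{equation}
P_-\le(1+CW)P_++CW^3\ \text{ on }I,\qquad
\int_y^{y+1}(P_++|\sigma|)\lesssim W^2\ \text{ if }(y,y+1]\subset I .
\label{onI}
\end{equation}
Let $R=\frac14W^{-1/3}\le L/4$. By averaging, choose $x_0\in[x-R,x-1]$ with
\begin{equation}
\int_Ie^{-|z-x_0|}\,\tm(\mathrm dz)\lesssim W/R,\label{x0}
\end{equation}
and define $k_\pm$ by (\ref{kpm}) with $x_1=x$.

{\it Upper bound.} Lemma 2(b) gives $\int_{x_0}^xP_+=\frac12f_2\iint_{I^2}k_+\dd m\dd m+O(W^3)$. We want to replace $m$ by $\tm$. For $z'\in I$,
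\[
k_+(x,z')=0,\qquad k_+(-L/3,z')\le e^{-L/3-x_0},\qquad |\partial_zk_+(z,z')|\le1\wedge e^{z-x_0}.
\]
Integrating by parts with $\nu=2\,\mathrm d\sigma$ and using (\ref{onI}), we get $\int_Ik_+(z,z')\,\nu(\mathrm dz)=O(RW^2)$. Integrate this against $(m+\tm)(\mathrm dz')$ on $I$. As $k_+$ is symmetric, we see that replacing $m\otimes m$ by $\tm\otimes\tm$ costs $O(RW^3)$. With (\ref{onI}) this yields
\begin{equation}
\int_{x_0}^xP_-\le\tfrac12f_2\iint_{I^2}k_+\dd\tm\dd\tm+O(RW^3).
\label{up}
\end{equation}

{\it Lower bound.} By (\ref{Ppm}), the left side of (\ref{up}) is the expectation of the nonnegative variable
\[
\chi(\min z_i)-\chi\Big(-\log\big(t+\textstyle\sum e^{-z_i}\big)\Big),\qquad z_i\sim\tm .
\]
We keep two disjoint events. In the first, two points $z,z'$ lie in $I$ and all others lie above $x$. The variable is then at least $k_-(z,z')$. In the second, all points lie above $x$ and at least two lie in $(x,x+\frac15]$. The variable is then at least $\log2-\frac15$.

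Let $q=\tm((x,x+\frac15])$. Since $f_2>0$ at $\cQ_*$, there is $k\ge2$ with $\PP(K=k)\gtrsim1$. Also $1-b(x)\gtrsim1$. So the second event has probability $\gtrsim q^2$. For some constant $c_1>0$ we obtain
\begin{equation}
\int_{x_0}^xP_-\ge\tfrac12f_2\iint_{I^2}k_-\dd\tm\dd\tm+c_1q^2-O(W^3).
\label{low}
\end{equation}

{\it Comparison.} For $z,z'\in I$ we always have $k_+\le\ell$. Moreover $k_-=\ell$ if $(z\wedge z')-\ell\ge x_0$, and $k_+=0$ if $(z\vee z')+\ell\le x_0$. In the remaining case $x_0$ is within $\log2$ of the segment joining $z$ and $z'$, so
\[
k_+-k_-\le e^{-|z-z'|}\le4e^{-|z-x_0|-|z'-x_0|}.
\]
Now (\ref{x0}), (\ref{up}) and (\ref{low}) give $q^2\lesssim W^2/R^2+RW^3\lesssim W^{8/3}$.

Finally, $m((x,x+\frac1{10}])\lesssim q$. To see this, use the first line of (\ref{two}) on the event that $K=k$, that $z_1\in(x,x+\frac1{10}]$, and that the other points are at most $-L/3$. The resulting value lies in $(x,x+\frac15]$, and $1-a(-L/3)\gtrsim1$.\qed

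Lemma 6 shows that $W^{-1/3}$ changes by $O(1)$ over a unit interval:
\begin{equation}
|W(x)^{-1/3}-W(y)^{-1/3}|\lesssim1+|x-y| .
\label{lip}
\end{equation}
Since $W\le1$, this gives $W(y)\lesssim(1+|x-y|)^3W(x)$. Using Lemma 6 again, together with the symmetry of $m+\tm$, we have for all $x,y$
\begin{equation}
(m+\tm)\big([y,y+1]\big)\lesssim(1+|x-y|)^4\,W(x)^{4/3},\qquad r(x)\lesssim W(x)^{4/3}.
\label{growth}
\end{equation}
The atom of $\tm$ at $-\beta$ gives $W(\beta)\gtrsim1$. Hence (\ref{lip}) also implies
\begin{equation}
W(x)\gtrsim(1+\beta-x)^{-3}\qquad(0\le x\le\beta).
\label{edge}
\end{equation}

\stmt{Lemma 7} For each fixed $y\in[0,\Lambda)$ we have $W(yL)=O(L^{-3})$, with a constant depending on $y$.

\pf We may assume that $y\ge\frac12$, and that $L^3v(yL)$ exceeds a large constant. Then $W\asymp w\asymp v$ and $|\theta|\le gv^2/2$ on $[yL,\infty)$. Choose a small $\eta$, and $d_0$ as in Lemma 4. At good points of $[yL,\beta-d_0]$, equations (\ref{cons}) and (\ref{growth}) give
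\[
\tfrac12gv^4\le Cr^3+Cv^{14/3}.
\]
So $r\gtrsim W^{4/3}$ at these points if $\eta$ is small.

By (\ref{growth}), points at distance at least $R_0$ from $x$ contribute $O(e^{-R_0/4}W(x)^{4/3})$ to $r(x)$. For a large constant $R_0$ and every good $x\in[yL+R_0,\beta-d_0]$, it follows that $W(x+R_0)-W(x-R_0)\gtrsim W(x)^{4/3}$. Since $W(x+R_0)\lesssim W(x)$, we get
\[
W(x-R_0)^{-1/3}-W(x+R_0)^{-1/3}\gtrsim1 .
\]
Summing over a number of disjoint intervals proportional to $L$ gives $W(yL)^{-1/3}\gtrsim L$.\qed

\subsection{The limiting equation}

\stmt{Lemma 8} Every subsequence has a further subsequence along which
\[
L^{12}(\eps-\eps_0)/c\to\Delta\in[0,\infty),\qquad V_j(y):=L^3v(Ly)\to V(y),
\]
locally uniformly for $|y|<\Lambda$. The limit $V$ is an odd $C^1$ solution of (\ref{ode}). If $\Lambda=1$, then $V(y)\to\infty$ as $y\to1$.

\pf When $x/L$ stays in a compact subset of $(-\Lambda,\Lambda)$, Lemma 7 and (\ref{growth}) give
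\begin{equation}
w(x)=O(L^{-3}),\quad r(x)=O(L^{-4}),\quad
L^4(m+\tm)\big([x+z,x+z+1]\big)\lesssim(1+|z|)^4 .
\label{bulk}
\end{equation}
So a subsequence of $V_j$ converges to an odd, nondecreasing, locally Lipschitz function $V$. If $\Lambda=1$, it diverges at $1$ by (\ref{edge}). Lemma 5 at a good point of $[0,1]$ shows that $\mathcal E=O(L^{-12})$. By (\ref{gs}) we may therefore assume that
\[
L^{12}\mathcal E\to\Delta+\vartheta_+^2/(4g),\qquad\Delta\ge0 .
\]
It suffices to prove (\ref{ode}) at each point $y_0$ where $V$ is differentiable. The right side of (\ref{ode}) is continuous, so $V$ is then $C^1$. Let $\lambda=V'(y_0)\ge0$.

{\it Step 1: a local limit.} There is a $C^1$ function $\psi$ with $\psi'(y_0)=\lambda$ such that $V-\psi$ has a strict local maximum at $y_0$ \cite[\S10.1.2]{Evans}. The $V_j$ are upper semicontinuous. So on a small fixed closed neighbourhood of $y_0$, the function $V_j-\psi$ attains its maximum at a point $y_j\to y_0$. With $x_j=Ly_j$, this means that for each fixed $z$
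\begin{equation}
L^4\big(v(x_j+z)-v(x_j)\big)\le\lambda z+o(1).
\label{touch}
\end{equation}
By (\ref{bulk}), the measures $L^4m(x_j+\cdot)$ and $L^4\tm(x_j+\cdot)$ converge vaguely along a subsequence. They have the same limit $\rho$, because (\ref{nu}) gives $\|\nu\|_x=O(L^{-7})$ at a good point $x$ next to $x_j$. The measure $\rho$ has polynomial growth, and (\ref{touch}) gives
\begin{equation}
\rho_+(\alpha):=\rho\big((0,\alpha]\big)\ \le\ \lambda\alpha\ \le\ \rho\big((-\alpha,0]\big)=:\rho_-(\alpha)\qquad(\alpha>0).
\label{order}
\end{equation}

{\it Step 2: if $\lambda>0$, then $\rho$ is $\lambda$ times Lebesgue measure.} Fix $0<\delta<1$. By (\ref{nf1}), (\ref{Pr}) and (\ref{bulk}),
\[
\int_{x_j}^{x_j+\delta}(P_--P_+)=O(L^{-9}).
\]
Apply Lemma 2(b) and its mirror image, with intervals $I$ whose length is a small multiple of $L$. Their errors are also $O(L^{-9})$. For the interval $[0,\delta]$, the kernels $k_\pm$ are continuous and $O(e^{-|z|-|z'|})$. Multiplying by $L^8$ and passing to the limit, we get
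\begin{equation}
\iint k_+\dd\rho\dd\rho=\iint k_-\dd\rho\dd\rho .
\label{balance}
\end{equation}

Divide by $\delta$ and let $\delta\downarrow0$. The functions $k_\pm/\delta$ take values in $[0,1]$, and converge pointwise to the indicators of
\[
\Omega_+=\{z,z'\le0,\ e^z+e^{z'}>1\},\qquad
\Omega_-=\{z,z'>0,\ e^{-z}+e^{-z'}\ge1\}.
\]
On the left of (\ref{balance}) we use Fatou's lemma. On the right, $k_-$ vanishes unless $z,z'>0$, and dominated convergence applies on bounded sets. To control the tail, let $z\le z'$ and $\bar\ell=e^{2-z'}$. Then $k_-\le(\delta\wedge\bar\ell)\,1_{0<z\le\delta+\bar\ell}$. By (\ref{order}), the integral of $k_-/\delta$ over $z\le z'$ is at most $2\lambda e^{2-z'}$, which is $\rho$-integrable on $(0,\infty)$. We conclude that
\begin{equation}
\rho^{\otimes2}(\Omega_+)\le\rho^{\otimes2}(\Omega_-).
\label{omega}
\end{equation}

Let $\iota(\alpha)=-\log(1-e^{-\alpha})$. This is a decreasing, integrable involution of $(0,\infty)$. By (\ref{order}) and Fubini's theorem,
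\[
\rho^{\otimes2}(\Omega_+)=\int_{z\le0}\rho_-\big(\iota(-z)\big)\rho(\mathrm dz)
\ge\lambda\int_{z\le0}\iota(-z)\,\rho(\mathrm dz)
=\lambda\int_0^\infty\rho_-\big(\iota(\alpha)\big)\dd\alpha .
\]
In the same way, $\rho^{\otimes2}(\Omega_-)\le\lambda\int_0^\infty\rho_+(\iota(\alpha))\dd\alpha<\infty$. If $\lambda>0$, then (\ref{omega}) forces equality in (\ref{order}) for almost every $\alpha$. This proves the claim.

{\it Step 3: the constant.} Apply Lemma 5 at a good point $x\in[x_j+1,x_j+2]$. Its error term is $O(L^{-14})$, and its left side times $L^{12}$ tends to $\Delta+U(V(y_0))$. By (\ref{bulk}), and because $\rho$ has no atom in $(0,\infty)$, we may pass to the limit in (\ref{J}).

If $\lambda=0$, then $\rho$ vanishes on $(0,\infty)$. Each integral in (\ref{J}) involves points on both sides of $x$, so $L^{12}J_{\pm x}(m)\to0$, as required.

If $\lambda>0$, both limits equal $\lambda^3J$, where $J$ is the value of $J_0$ on Lebesgue measure. For that measure,
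\[
B'(u)=\frac{1-e^{-u}}u,\qquad B(u)-A(u)=\log u+\gamma_E=:\xi(u),
\]
where $\gamma_E$ is Euler's constant, and $A$ decays exponentially. Since $\frac12A^2-AB=\frac12(\xi^2-B^2)$, integration by parts gives
\[
J=\frac16\Big[\xi^3(1-e^{-u})-B^3\Big]_0^\infty-\frac16\int_0^\infty\xi^3e^{-u}\dd u
=-\frac16(\log\Gamma)'''(1)=\frac{\zeta(3)}3 .
\]
Thus $\Delta+U(V(y_0))=2f_2J\lambda^3=D\lambda^3$.\qed

\noindent{\it Proof of Theorem 2.} Take $L=\beta$, and let $(\Delta,V)$ be a limit given by Lemma 8. The function $V$ maps $[0,1)$ onto $[0,\infty)$, and $U$ has exactly one zero on $[0,\infty)$. Separating variables in (\ref{ode}) gives
\[
\tau(\Delta)+\big|\{y\in(0,1):V'(y)=0\}\big|=1,
\]
and the second term vanishes if $\Delta>0$. As $\tau$ is strictly decreasing, this forces $\Delta=\Delta(\vartheta)$.

If $\Delta>0$, then $V$ is determined by $V(0)=0$. If $\Delta=0$, it is determined by $V(0)=0$ below the zero of $U$, and by its divergence at $1$ above that zero. So the limit is unique and the whole sequence converges. The statement on the fields follows from $a=a_*+\sigma-v$. Indeed $\sigma=O(\beta^{-4})$ on the relevant range, by (\ref{nf1}) at good points and by (\ref{bulk}) between them. The value of $\Delta(0)$ follows from $\int_0^\infty(1+s^4)^{-1/3}\dd s=\frac14\mathrm B(\frac14,\frac1{12})$.

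Finally, let $n=\mu(0<|\lambda|\le e^{-\beta})$. By (\ref{spec}),
\[
\eps(\beta+\sqrt\beta)-\eps_0-e^{-2\sqrt\beta}\ \le\ n\ \le\ \big(1+e^{-2\sqrt\beta}\big)\big(\eps(\beta-\sqrt\beta)-\eps_0\big).
\]
The first limit in (\ref{thm2}) applies to the sequences $\beta_j\pm\sqrt{\beta_j}$, and so gives the second.\qed

\section{Application to Erd\H{o}s--R\'enyi graphs}\label{ER}

For the Poisson law of mean $c$ we have $f(a)=e^{-ca}$, and
\begin{equation}
\frac{\mathrm d}{\mathrm da}M(a,f(a))=cf'(a)\big[a-f(f(a))\big],\qquad
(f\circ f)'(a)=c\,ue^{-u}\quad\text{with }u=cf(a).
\label{poisson}
\end{equation}
At $c=e$ the bracket is strictly increasing, so (C2) holds with $a_*=1/e$. There $\theta=0$, $f_2=e$ and $g=e^2/24$, so this law is critical. For general $c$ we have $(1+\theta)e^{1+\theta}=c$, whence $\theta\sim(c-e)/(2e)$ as $c\to e$. We write $\mu_c$ for the spectral measure.

\subsection{The critical point and its window}

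Let $\kappa$ be the constant in (\ref{main}), and let
\[
C_-=\Big(\frac{e\,\zeta(3)^2}3\Big)^{1/6}\mathrm B(\tfrac16,\tfrac16)\approx12.1,\qquad
C_+=3\Big(\frac{2e\,\zeta(3)^2}3\Big)^{1/6}\mathrm B(\tfrac12,\tfrac13)\approx14.8 .
\]

\stmt{Theorem 3} (a) At $c=e$ the asymptotics (\ref{main}) hold. As $\eps\downarrow\eps_0$, the entropy of matchings satisfies
\[
s(\eps)-s_0\sim\tfrac{12}{11}\,\kappa^{1/12}\,(\eps-\eps_0)^{11/12}.
\]
(b) Suppose that $\beta\to\infty$ and $(c-e)\beta^6\to u\in\mathbb R$. Then $\beta^{12}(\eps(\beta)-\eps_0)$ and $\beta^{12}\mu_c(0<|\lambda|\le e^{-\beta})$ both converge to $e\,\Delta(u/2e)$. This limit is positive if and only if $-C_-^6<u<C_+^6$.

\pf Apply Theorem 2. With $D=2e\zeta(3)/3$ and $g=e^2/24$ we find $e\Delta(0)=\kappa$. By (\ref{legendre}), $s'(\eps)\sim(\kappa/(\eps-\eps_0))^{1/12}$, and integration gives the entropy.

For (b) we compute $\tau(0)$ at $\vartheta=u/2e$. We use the substitution $V=(|\vartheta|/g)^{1/2}s$ if $\vartheta<0$, and $V=(\vartheta/2g)^{1/2}s$ if $\vartheta>0$. The integrals that appear are
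\begin{gather*}
\int_0^\infty\frac{\mathrm ds}{(s^2+s^4)^{1/3}}=\tfrac12\mathrm B(\tfrac16,\tfrac16),\qquad
\int_0^1\frac{\mathrm ds}{(1-s^2)^{2/3}}=\tfrac12\mathrm B(\tfrac12,\tfrac13),\\
\int_1^\infty\frac{\mathrm ds}{(s^2-1)^{2/3}}=\tfrac12\mathrm B(\tfrac16,\tfrac13)=\mathrm B(\tfrac12,\tfrac13).
\end{gather*}
They give $\tau(0)=C_\pm|u|^{-1/6}$, according to the sign of $u$. The limit is positive exactly when $\tau(0)>1$.\qed

In the scaling limit, the excess energy of order $T^{12}$ thus disappears below the temperature $|c-e|^{1/6}/C_\pm$.

\subsection{The birth of extended states}\label{birth}

We measure the density of extended states at zero by
\[
\varrho(c)=\liminf_{t\to0}\frac1\pi\int_{\lambda\ne0}\frac t{t^2+\lambda^2}\,\mu_c(\mathrm d\lambda).
\]
It vanishes for $c<e$ by \cite{CS}. The core grows continuously from zero size at $c=e$, so one might expect $\varrho$ to do the same. It does not.

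\stmt{Theorem 4} As $c\downarrow e$,
\[
\varrho(c)\ge\exp\Big[\big(\tfrac13C_+-o(1)\big)(c-e)^{-1/6}\Big].
\]

\pf Take $c_j\downarrow e$ with $\varrho(c_j)<\infty$. Put $L=(c-e)^{-1/6}$, so that $\vartheta=1/(2e)$, and let $y_*=C_+/3$. Let $\alpha=\mu_o(\{0\})$, as in Theorem 1(b). By that theorem, the integral defining $\varrho$ equals $\E[Y-\alpha/t]$, and $Y\ge\alpha/t$. Choose $t=t_j$ so small that
\[
\beta/L\to\infty,\qquad \E[Y-\alpha/t]\le\pi\varrho(c)+1,\qquad
\PP\big(0<\alpha\le te^{y_*L}\big)\le L^{-4}.
\]

Apply Lemma 8 with $\Lambda=\infty$. A solution of (\ref{ode}) with $\Delta>0$ blows up in finite time, so $\Delta=0$. Starting from $V(0)=0$, the function $V$ then increases strictly until it reaches the zero of $U$. By the integrals in the previous proof, this happens at $y_*$. As in the proof of Theorem 2, for each fixed $0<y<y_*$ we get
\[
\PP(yL<\log Y\le y_*L)\sim\big(V(y_*)-V(y)\big)L^{-3}.
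\]
On this event $\alpha\le te^{y_*L}$, so $\alpha=0$ outside a set of probability at most $L^{-4}$. Hence $\pi\varrho(c)+1\gtrsim L^{-3}e^{yL}$. Now let $y\uparrow y_*$.\qed

\subsection{Away from the critical point}

The conservation law also shows that the singularity belongs to $c=e$ alone. For $c<e$ the next statement already follows from \cite{CS}.

\stmt{Theorem 5} For each positive $c\ne e$ there are $C,\gamma_0>0$ such that, for all $\beta\ge1$,
\[
\tfrac12\mu_c\big(0<|\lambda|\le e^{-\beta}\big)\le\eps(\beta)-\eps_0\le Ce^{-\gamma_0\beta}.
\]

\pf The first inequality comes from (\ref{spec}). In this proof, constants depend on $c$.

We first check that all zeros of $a-f(f(a))$ are simple. For $c<e$ this is clear from (\ref{poisson}). For $c>e$ the function is negative at $0$, positive at $1$, and vanishes with negative slope at $a_*$. So it has at least three zeros. By (\ref{poisson}) and Rolle's theorem it has at most three, counted with multiplicity. In both cases,
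\[
\eps_0-M(a,f(a))\gtrsim\operatorname{dist}(a,Z)^2,
\]
where $Z$ is the finite set of maximizers. Put $\delta=(\eps-\eps_0)^{1/2}$ and $\phi(s)=\delta+\operatorname{dist}(s,Z)$. The last assertion of Lemma 3 and the symmetry of $M$ give, at every good point,
\begin{equation}
\phi(a(x))+\phi(b(x))\lesssim r(x).\label{nondeg}
\end{equation}

Let $\Psi(u)=\int_0^u\mathrm ds/\phi(s)$. The increasing function $\Psi(b(x))-\Psi(a(x))$ has total variation $O(1+\log(1/\delta))$. The good points have measure $\gtrsim\beta$. By the Hardy--Littlewood maximal inequality, some good point $x$ satisfies, for all $y$,
\[
|\Psi(a(y))-\Psi(a(x))|+|\Psi(b(y))-\Psi(b(x))|\le\gamma|y-x|,\qquad
\gamma\lesssim\frac{1+\log(1/\delta)}\beta .
\]
Since $\phi$ is $1$-Lipschitz, $|a(y)-a(x)|\le\phi(a(x))(e^{\gamma|y-x|}-1)$, and likewise for $b$. If $\gamma\le\frac16$, this gives $r(x)\lesssim\gamma\,[\phi(a(x))+\phi(b(x))]$. Comparing with (\ref{nondeg}), we find $\gamma\gtrsim1$ in all cases. Hence $1+\log(1/\delta)\gtrsim\beta$.\qed

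\section{Conclusion and discussion}\label{concl}

We have solved the cavity equations for matchings at low temperature near their marginally stable point, for ER graphs and for all degree distributions satisfying (C1)--(C3). A weight of order $T^3$ of the cavity fields is spread over each interval between the peaks. This produces an excess energy of order $T^{12}$ and a Dyson singularity with exponent $12$, in a critical window of width $T^6$.

In all our statements $N\to\infty$ is taken first, and $s_0$ is the endpoint of the limiting entropy curve. We give no rates of convergence. The constant $\kappa$ is about $2.5\times10^{10}$, so the asymptotic regime can only begin at very small eigenvalues. Population dynamics at large $\beta$ should be a better numerical test than diagonalization.

Several questions remain open. Theorem 4 is only a lower bound. We expect the correct constant to be $C_+$ rather than $C_+/3$, because the bound ignores the vertices outside the core. Our results concern the mass of $\mu$ near zero, and do not decide whether that mass is absolutely continuous. Finally, if the Karp--Sipser function has a maximum of order $2k>4$, the analogue of (\ref{ode}) suggests the exponent $6k/(2k-3)$ in place of $12$. We have not proved this.

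\begin{thebibliography}{99}
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, The number of matchings in random graphs, {\it J. Stat. Mech.} (2006) P05003.
\bibitem{KS} R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, {\it Proc. 22nd FOCS} (1981).
\bibitem{BLS2} C. Bordenave, M. Lelarge and J. Salez, Matchings on infinite graphs, {\it Probab. Theory Related Fields} {\bf 157} (2013); arXiv:1102.0712.
\bibitem{BC} T. Budzinski and A. Contat, The critical Karp--Sipser core of Erd\H{o}s--R\'enyi random graphs, preprint (2024).
\bibitem{GKSS} M. Glasgow, M. Kwan, A. Sah and M. Sawhney, A central limit theorem for the matching number of a sparse random graph, arXiv:2402.05851.
\bibitem{BG} M. Bauer and O. Golinelli, Random incidence matrices: moments of the spectral density, {\it J. Stat. Phys.} {\bf 103} (2001).
\bibitem{CS} S. Coste and J. Salez, Emergence of extended states at zero in the spectrum of sparse random graphs, {\it Ann. Probab.} {\bf 49} (2021).
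\bibitem{Dyson} F. J. Dyson, The dynamics of a disordered linear chain, {\it Phys. Rev.} {\bf 92} (1953).
\bibitem{KV} M. Kotowski and B. Vir\'ag, Dyson's spike for random Schr\"odinger operators and Novikov--Shubin invariants of groups, {\it Comm. Math. Phys.} {\bf 352} (2017).
\bibitem{HJ} B. M. Hambly and J. Jordan, A random hierarchical lattice: the series-parallel graph and its properties, {\it Adv. Appl. Probab.} {\bf 36} (2004).
\bibitem{Hip} L. Addario-Berry, H. Cairns, L. Devroye, C. Kerriou and R. Mitchell, Hipster random walks, {\it Probab. Theory Related Fields} {\bf 178} (2020).
\bibitem{CDS} X. Chen, T. Duquesne and Z. Shi, Hipster random walks, random series-parallel graph and random homogeneous systems, preprint (2025).
\bibitem{Morfe} P. S. Morfe, Analysis of a class of recursive distributional equations including the resistance of the series-parallel graph, preprint (2025).
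\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, {\it Asymptotic Anal.} {\bf 4} (1991).
\bibitem{Evans} L. C. Evans, {\it Partial Differential Equations}, 2nd edn, American Mathematical Society (2010).
\bibitem{BL} C. Bordenave and M. Lelarge, Resolvent of large random graphs, {\it Random Structures Algorithms} {\bf 37} (2010).
\bibitem{BLS1} C. Bordenave, M. Lelarge and J. Salez, The rank of diluted random graphs, {\it Ann. Probab.} {\bf 39} (2011).
\bibitem{HL} O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems, {\it Comm. Math. Phys.} {\bf 25} (1972).
\bibitem{Darroch} J. N. Darroch, On the distribution of the number of successes in independent trials, {\it Ann. Math. Statist.} {\bf 35} (1964).
\end{thebibliography}

\end{document}
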